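# Semigraphoids with Four Further Rules are Three-Antecedental Approximations of Stochastic Conditional Independence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine all probabilistically sound inference rules for conditional independence (CI) with at most three antecedents, over any number of finite-valued variables. They are exactly the rules derivable from the semigraphoid rules, Studený's cyclic rule and three further rules given here. Equivalently, the closure of any three CI-statements under these rules is a stochastic CI-model. None of the four rules can be omitted. The three further rules do not follow from the Shannon inequalities, and their duals are unsound. As a byproduct, the semigraphoid rules alone are shown to be complete for any number of antecedents, provided that every conditioning variable occurs in every antecedent.

## 1 INTRODUCTION

Probabilistic reasoning relies on deriving new statements of *conditional independence* (CI) from given ones. The usual tools are the semigraphoid rules (Dawid 1979, Pearl 1988). They are incomplete, and so is every finite system of sound rules (Studený 1992). The implication problem is even undecidable (Li 2023, Kühne and Yashfe 2022). Complete systems can therefore exist only for parts of the problem. They are known, for example, for marginal statements (Geiger, Paz and Pearl 1991), for saturated statements (Malvestuto 1992, Geiger and Pearl 1993) and for four variables (Matúš and Studený 1995, Matúš 1999, Studený 2021).

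Pearl and Paz proposed bounding the number of antecedents instead. Studený (1994, 1997) proved their conjecture that the semigraphoid rules yield every sound rule with two antecedents. Matúš (2004) analysed semigraphoids with two generators further, and Boege (2022) proved a Gaussian analogue. At the end of his 1994 paper, Studený noted that just one independent sound rule with three antecedents was known. The classification for four variables added no other: its remaining rules, including all those that escape the Shannon inequalities, have four antecedents. To our knowledge the case of three antecedents has remained open.

We settle it here. Besides Studený's rule, three more are needed, each involving five sets of variables, and together they are complete (Theorem 1). If the three are left out, one obtains exactly the three-antecedent consequences of the Shannon inequalities (Corollary 2). So probabilistic and Shannon-type implication first differ at three antecedents.

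The proof views every variable as a face of a cube, with one dimension for each antecedent, and turns implication into a question of connectivity in that cube. Sorting variables by their positions in the antecedents goes back to Studený (1994) and Matúš (2004). The copy and parity distributions used below are familiar from the saturated and marginal cases. The method also gives a common generalization of those two completeness theorems and of the main case of Studený's theorem (Theorem 2).

## 2 BASIC DEFINITIONS AND FACTS

Let $N$ be a finite set of variables. Juxtaposition denotes union, and elements are identified with singletons. A *triplet* $\langle A,B|C\rangle$ consists of pairwise disjoint subsets of $N$. It is *elementary* if $A$ and $B$ are singletons. Triplets with $A$ or $B$ empty are trivial and count as always derivable. If $B$ overlaps $C$, the symbol $\langle A,B|C\rangle$ means $\langle A,B\setminus C|C\rangle$.

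<u>Definition 1</u> (CI-model, semigraphoid rules)
A family of finite-valued random variables indexed by $N$ *satisfies* $\langle A,B|C\rangle$ if $A$ and $B$ are conditionally independent given $C$. The set of all triplets satisfied by one family is a *stochastic CI-model*. We write $\{u_1,\dots,u_n\}\models u$ if every family satisfying $u_1,\dots,u_n$ satisfies $u$. A rule is *sound* if this holds for all its instances. The *semigraphoid rules* are

- symmetry: $\langle A,B|C\rangle\to\langle B,A|C\rangle$,
- decomposition: $\langle A,BC|D\rangle\to\langle A,C|D\rangle$,
- weak union: $\langle A,BC|D\rangle\to\langle A,B|CD\rangle$,
- contraction: $\langle A,B|CD\rangle\ \&\ \langle A,C|D\rangle\to\langle A,BC|D\rangle$.

A triplet *dominates* the triplets obtainable from it by the first three rules.

The following facts are standard (Studený 1992, 2005).

<u>Lemma 1</u>
a) The intersection of two stochastic CI-models over $N$ is a stochastic CI-model.
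b) Every triplet is derivable by the semigraphoid rules from the elementary triplets it dominates.

<u>Definition 2</u> (the four rules)
Let $A,B,C,D,E,F$ be pairwise disjoint and, except possibly for $F$, nonempty.

$$
\begin{aligned}
&\text{(R0)}&&\langle A,B|CF\rangle\ \&\ \langle A,C|DF\rangle\ \&\ \langle A,D|BF\rangle&&\to\ \langle A,C|BF\rangle\\
&\text{(R1)}&&\langle AB,C|DF\rangle\ \&\ \langle AC,B|EF\rangle\ \&\ \langle A,DE|BCF\rangle&&\to\ \langle A,BC|DEF\rangle\\
&\text{(R2)}&&\langle AB,C|DF\rangle\ \&\ \langle A,BD|CEF\rangle\ \&\ \langle AC,E|BF\rangle&&\to\ \langle A,BC|DEF\rangle\\
&\text{(R3)}&&\langle AE,C|BF\rangle\ \&\ \langle A,BD|CEF\rangle\ \&\ \langle B,C|DF\rangle&&\to\ \langle A,BC|DEF\rangle
\end{aligned}
$$

Rule (R0) is the cyclic rule of Studený (1992). We have not found (R1)–(R3) in the literature. Their proof uses supports, much as Kaced and Romashchenko (2013) do for conditional information inequalities.

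<u>Lemma 2</u>
The rules (R0)–(R3) are sound.

*Proof:* By conditioning we may take $F=\emptyset$. For (R0), the conditional entropies satisfy
$$H(A|C)=H(A|BC)\le H(A|B)=H(A|BD)\le H(A|D)=H(A|CD)\le H(A|C).$$
Hence $H(A|BC)=H(A|B)$.

For the other rules, let $(b,c,d,e)$ and $(b',c',d,e)$ be values of $BCDE$ of positive probability. Write $\pi(\cdot)$ for the conditional law of $A$ given the indicated values. We must show that $\pi(bcde)=\pi(b'c'de)$.

In all three rules $\langle B,C|D\rangle$ holds, so $(b,c',d)$ has positive probability. So has $(b,c',e)$, by $\langle B,C|E\rangle$ in (R1) and by $\langle C,E|B\rangle$ in (R2) and (R3).

The antecedents of (R1), and also those of (R2), yield $\langle A,DE|BC\rangle$, $\langle A,C|BD\rangle$ and $\langle A,B|CE\rangle$. Therefore
$$\pi(bcde)=\pi(bcd)=\pi(bc'd)=\pi(bc')=\pi(bc'e)=\pi(b'c'e)=\pi(b'c'de).$$
For (R3) we use $\langle A,BD|CE\rangle$ and $\langle A,C|BE\rangle$:
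$$\pi(bcde)=\pi(bce)=\pi(bc'e)=\pi(c'e)=\pi(b'c'de).\qquad\square$$

The *dual* of $\langle A,B|C\rangle$ is $\langle A,B|N\setminus ABC\rangle$ (Matúš 1992). Duality preserves derivability by the semigraphoid rules, and it turns instances of (R0) into instances of (R0).

## 3 MAIN RESULTS

By Lemma 1b it suffices to consider elementary consequents. The first two lemmas of this section hold for any number $n$ of antecedents.

<u>Definition 3</u> (problem, word, stock)
A *problem* consists of antecedents $u_t=\langle A_t,B_t|C_t\rangle$, $t=1,\dots,n$, and a consequent $\langle x,y|Z\rangle$. The variables $x,y$ are its *targets*.

The *word* of a variable has at position $t$ the letter $0$, $1$, $\mathsf c$ or $\mathsf m$, according as the variable lies in $A_t$, in $B_t$, in $C_t$ (conditioned on) or in none of them (marginalized out). Its *face* is the set of vertices of the cube $\{0,1\}^n$ that agree with the digits of the word.

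A $\mathsf c$-*variable* has a letter $\mathsf c$ and no $\mathsf m$, and an $\mathsf m$-*variable* has a letter $\mathsf m$ and no $\mathsf c$. These are the two *kinds* of *pure* variables. Variables and words with both letters are *mixed*.

A variable is *white* if it lies outside $Z$ and has a letter $\mathsf c$. It is *black* if it lies in $xyZ$ and has a letter $\mathsf m$. Thus a mixed target has both colours. A non-target without colour is *idle*. The *stock* $\Sigma$ of the problem consists of the words of the white variables, marked $^\circ$, and the words of the black variables, marked $^\bullet$.

Duality interchanges $\mathsf c$ with $\mathsf m$ and white with black. Permuting the antecedents and exchanging their sides gives all symmetries of the cube.

<u>Definition 4</u> (linked vertices)
Order the letters by $\mathsf m<0,1<\mathsf c$, with $0$ and $1$ incomparable. Let $\overline\Sigma$ be the least set of marked words that contains $\Sigma$ and is closed under three operations.

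- *Restriction:* replace a letter $\mathsf c$ or $\mathsf m$ by a digit, keeping the mark.
- *Join:* take the greatest letter of several words at each position, provided it always exists. The result is black if some of the words is black, and white otherwise.
- *Meet:* take the least letter in the same way. The result is black if all the words are black, and white otherwise.

A *system* is a finite family of finite-valued random variables carrying words, such that for each $t$ those with $t$-th letter $0$ are independent of those with letter $1$ given those with letter $\mathsf c$. Vertices $p,q$ are *linked* if there is a system in which two variables $\xi,\eta$ carry $p,q$, all the others carry words of $\overline\Sigma$, and $\xi,\eta$ are dependent given the black ones among the others.

<u>Lemma 3</u>
a) Being linked is an equivalence relation.
b) If a vertex of the face of $x$ is linked to a vertex of the face of $y$, then $\{u_1,\dots,u_n\}\not\models\langle x,y|Z\rangle$.
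c) In a system witnessing a link, $\xi$ may carry instead of $p$ any word of $\overline\Sigma$ whose face contains $p$ and which is white without $\mathsf m$ or black without $\mathsf c$. The same holds for $\eta$. In particular, all vertices of such a face are linked.

*Proof:* a) Reflexivity is witnessed by a random bit $\xi=\eta$, and symmetry is clear. Let two systems, with distinguished pairs $(\xi,\eta)$ and $(\xi',\eta')$, link $p$ to $q$ and $q$ to $r$. In each, fix a value of the black variables under which the pair is dependent. Replace the members of the pair by binary functions of them that remain dependent. The two conditional $2\times2$ probability tables are then nonsingular.

Take the independent product of the systems, condition on the event $\eta=\xi'$, and discard $\eta,\xi'$. For each $t$ the event depends on one side of the $t$-th statement only, so we still have a system. Under the fixed values, the table of $(\xi,\eta')$ is proportional to the matrix product of the two tables. It is nonsingular, so $p$ is linked to $r$.

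b) We undo the operations of Definition 4 one at a time. A restriction is undone by weak union or decomposition. A variable carrying a join is replaced by copies of itself, one for each joined word. A variable $\zeta$ carrying a meet is given values in a cyclic group and replaced by *shares*, one for each word, chosen uniformly subject to having sum $\zeta$. Any proper subfamily of the shares is uniform and independent of all other variables, while all shares together amount to $\zeta$ and independent noise. Hence each replacement preserves the $n$ statements and the dependence of $\xi,\eta$ given the black variables.

Now all words other than those of $\xi,\eta$ lie in $\Sigma$. Attach $\xi$ to $x$, $\eta$ to $y$, and every other random variable to a variable of $N$ with the same word and colour. Let each variable of $N$ be the tuple attached to it. This family satisfies the antecedents. It violates $\langle x,y|Z\rangle$, since that statement would make $\xi,\eta$ independent given the black variables.

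c) In the white case add a copy of $\xi$ carrying $p$. In the black case split $\xi$ into two shares, one carrying $p$ and the other the original word. For the last assertion start from a random bit $\xi=\eta$, both variables carrying the given word. □

Completeness will be proved by studying a smallest counterexample. Fix a calculus consisting of the semigraphoid rules and some of (R0)–(R3), and a family of stocks closed under subsets. Suppose that every stock determines an equivalence $\sim$ on the vertices with two properties:

- it can only become finer when the stock shrinks;
- the face of each target, and of each coloured pure variable, lies in one class.

We apply $\sim$ to those variables as well. A problem is *separated* if $x\not\sim y$. Consider the separated problems whose stock is in the family and whose consequent is not derivable. One of them is *critical* if it has the fewest variables and, subject to that, the fewest mixed targets.

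<u>Lemma 4</u>
Consider a critical problem with stock $\Sigma$.
a) A separated problem with the same antecedents, a stock contained in $\Sigma$ and an idle variable has a derivable consequent. In particular, the critical problem has no idle variable.
b) If $k$ is pure and $k\not\sim x$, then $y$ is pure of the same kind as $k$, and there is a critical problem with stock $\Sigma$ and targets $x,k$. The same holds with $x$ and $y$ exchanged.

*Proof:* a) Delete the idle variable $k$. The smaller problem has the same stock, so its consequent is derivable. If $k$ is outside the condition of the consequent, it has no letter $\mathsf c$, and the smaller antecedents follow by decomposition. Otherwise $k$ has no letter $\mathsf m$. Then move $k$ into the conditions of the antecedents by weak union, and add it to every condition in the derivation.

b) We may assume $k\ne y$. Put $W=Z\setminus k$. By the semigraphoid rules,
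$$\langle x,y|W\rangle\ \&\ \langle x,k|yW\rangle\iff\langle x,k|W\rangle\ \&\ \langle x,y|kW\rangle .$$
All four problems have stocks contained in $\Sigma$ and are separated.

Let $k$ be a $\mathsf c$-variable, so that $Z=W$. Then $\langle x,y|kW\rangle$ is derivable by a), and hence $\langle x,k|W\rangle$ is not. If $y$ were mixed, the latter problem would have fewer mixed targets. If $y$ had no letter $\mathsf c$, it would be idle there. So $y$ is a $\mathsf c$-variable, and that problem is critical with stock $\Sigma$. For an $\mathsf m$-variable $k$, argue in the same way with $\langle x,y|W\rangle$ and $\langle x,k|yW\rangle$. □

From now until Theorem 2 let $n=3$. We write $01{*}$ for the edge joining $010$ and $011$, which has *direction* 3, and use the same notation for squares.

<u>Definition 5</u> (colouring of the cube)
Two mixed words of $\Sigma$ *clash* if they have digits at two different positions and the same letter at the remaining position. If that letter is $\mathsf c$, their meet is a mixed word without digits. If it is $\mathsf m$, their join is one. Let $\Sigma^+$ be $\Sigma$ together with these words. Give the edges the least assignment of colours, possibly both to one edge, that obeys the following conditions.

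- (C1) If a white word of $\Sigma^+$ has $\mathsf c$ at position $t$, all edges of direction $t$ in its face are white. Likewise for black and $\mathsf m$.
- (C2) If two adjacent edges share a colour, all edges of the square they span have it.
- (C3) If a colour occurs in all three directions, all edges have it.
- (C4) Let a square with directions $s,t$ lie in the face of a word of $\Sigma^+$ with $\mathsf c$ at $s$ and $\mathsf m$ at $t$. If one of its edges of direction $s$ is white, so is the other. If one of its edges of direction $t$ is black, so is the other.

Two observations will be used repeatedly. Conditions (C2)–(C4) never bring a colour into a new direction. Also, they add colours only within squares all four of whose edges end up coloured. For (C4), note that a new white edge can arise only when the word is black, and conversely.

Eight special configurations produce further links. For each of these *patterns* we list random signs with their words, the three statements prescribed by the words, and a density with respect to the uniform distribution. Here $\varepsilon=1/5$, and juxtaposition in a density means multiplication.

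1. $\xi:000,\ \eta:01\mathsf m^\bullet,\ w:10\mathsf m^\bullet,\ d:\mathsf{cm}1^\circ,\ e:\mathsf{mc}1^\circ$.
 Statements: $\langle\xi\eta,w|d\rangle,\ \langle\xi w,\eta|e\rangle,\ \langle\xi,de|\emptyset\rangle$.
 Density: $1+\varepsilon(\xi\eta d+dw+\xi we+e\eta)+\varepsilon^2\xi\eta w$.

2. $\xi:000$ or $001,\ \eta:01\mathsf m^\bullet,\ w:1\mathsf m0^\bullet,\ d:\mathsf{cm}1^\circ,\ e:\mathsf m1\mathsf c^\circ$.
 Statements: $\langle\xi\eta,w|d\rangle,\ \langle\xi,\eta e|\emptyset\rangle$, and $\langle\xi w,d|e\rangle$ or $\langle w,\xi d|e\rangle$ respectively.
 Density: $1+\varepsilon(\xi\eta d+de+ew)+\varepsilon^2dw+\varepsilon^3\xi\eta w$.

3. $\xi:000,\ \eta:01\mathsf c^\circ,\ w:10\mathsf c^\circ,\ s:11\mathsf c^\circ,\ d:\mathsf{cm}1^\bullet,\ e:\mathsf{mc}1^\bullet$.
 Statements: $\langle\xi\eta,ws|d\rangle,\ \langle\xi w,\eta s|e\rangle,\ \langle\xi,de|\eta ws\rangle$.
 Density: $(1+\xi\eta ws)(1+dws)(1+e\eta s)$.

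4. $\xi:0\mathsf m0^\bullet,\ \eta:11\mathsf m^\bullet,\ d:\mathsf c0\mathsf m^\circ,\ e:\mathsf{mc}1^\circ$.
 Statements: $\langle\xi,\eta|d\rangle,\ \langle d,\eta|e\rangle,\ \langle\xi,e|\emptyset\rangle$.
 Density: $1+\varepsilon(\xi d+de+e\eta)+\varepsilon^2d\eta+\varepsilon^3\xi\eta$.

5. $\xi:0\mathsf c0^\circ,\ \eta:11\mathsf c^\circ,\ d:\mathsf m0\mathsf c^\bullet,\ e:\mathsf{cm}1^\bullet$.
 Statements: $\langle\xi,\eta|e\rangle,\ \langle d,\eta|\xi\rangle,\ \langle\xi,e|\eta d\rangle$.
 Density: $(1+\frac12\xi d)(1+\frac19\xi\eta)(1+\frac35de+\frac3{10}e\eta)$.

6. $\xi:\mathsf c00^\circ,\ \eta:11\mathsf m^\bullet,\ d:0\mathsf{mc}^\bullet,\ e:\mathsf{mc}1^\circ$.
 Statements: $\langle d,\eta|\xi\rangle,\ \langle\xi,\eta|e\rangle,\ \langle\xi,e|d\rangle$.
 Density: $1+\varepsilon(\xi d+de+e\eta)+\varepsilon^2\xi e+\varepsilon^3\xi\eta+\varepsilon^4d\eta$.

7. $\xi:00\mathsf m^\bullet,\ \eta:11\mathsf m^\bullet,\ d:\mathsf{cm}0^\circ,\ e:\mathsf{mc}1^\circ$.
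 Statements: $\langle\xi,\eta|d\rangle,\ \langle\xi,\eta|e\rangle,\ \langle d,e|\emptyset\rangle$.
 Density: $1+\varepsilon(\xi+\eta)(d+e)+\varepsilon^2\xi\eta$.

8. $\xi:00\mathsf c^\circ,\ \eta:11\mathsf c^\circ,\ d:\mathsf{mc}0^\bullet,\ e:\mathsf{cm}1^\bullet$.
 Statements: $\langle\xi,\eta|e\rangle,\ \langle\xi,\eta|d\rangle,\ \langle d,e|\xi\eta\rangle$.
 Density: $(1+\varepsilon\xi d)(1+\varepsilon d\eta)(1+\varepsilon\xi e)(1+\varepsilon e\eta)/(1+\varepsilon^2\xi\eta)$.

Patterns 4–8 correspond to the five forms of the Ingleton expression used for four variables (Matúš and Studený 1995, Studený 2021), and the existence of such distributions is known from that work. Duality exchanges pattern 4 with 5 and pattern 7 with 8. It maps pattern 6 to itself once the positions are reversed and all digits are flipped.

<u>Definition 6</u> (the relation $\sim$)
A pattern *occurs* if, after some symmetry of the cube, its mixed words belong to $\Sigma$ and its pure words are edges of the indicated colours. Let $\sim$ be the least equivalence that joins the ends of every coloured edge and, for every occurrence of a pattern, joins the faces of $\xi$ and $\eta$.

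This relation has the two properties required for Lemma 4, the second by (C1).

<u>Lemma 5</u>
If $p\sim q$, then $p$ and $q$ are linked.

*Proof:* Write a white edge as a word with one $\mathsf c$ and a black edge as a word with one $\mathsf m$. Then every coloured edge lies in $\overline\Sigma$. For (C1) use restriction. For white edges in (C2) and (C3) use a join followed by restriction. For white edges in (C4) restrict the meet of the given edge and the mixed square. Black edges are dual. By Lemma 3c the ends of a coloured edge are linked.

By Lemma 3a and 3c, it remains to check that each density satisfies its statements and makes $\xi,\eta$ dependent given the other black signs. A marginal of a multilinear density is obtained by dropping all monomials that contain an omitted sign.

In patterns 1, 2, 4, 6 and 7 the marginal belonging to an unconditional statement is uniform. The marginal belonging to a statement conditioned on a sign $z$ has the form $(1+\alpha az)(1+\beta zb)$, where $a,b$ are monomials in the two sides. So the statements hold. The marginal of $\xi,\eta$ and the other black signs is $1+\gamma\xi\eta w$ in patterns 1 and 2, and $1+\gamma\xi\eta$ in patterns 4 and 7, with $\gamma\neq0$. In pattern 6 it is $1+\varepsilon\xi d+\varepsilon^4d\eta+\varepsilon^3\xi\eta$, and $\varepsilon^3\ne\varepsilon\cdot\varepsilon^4$. This gives the dependence.

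In pattern 3 the signs $\eta,w,s$ are independent, $d=ws$, $e=\eta s$ and $\xi=\eta d=we$. The statements follow. Moreover $\eta$ is uniform given $d,e$, which gives the dependence.

In patterns 5 and 8 the third statement, and the dependence given $d,e$, can be read from the factorization. In pattern 5 the marginals for the first two statements are $(1+\frac13\xi e)(1+\frac13e\eta)$ and $(1+\frac12\xi d)(1+\frac19\xi\eta)$. In pattern 8, averaging over $d$ or over $e$ cancels the denominator. □

We now show that no critical problem exists for the relation $\sim$, the family of all stocks and the calculus with all of (R0)–(R3). Suppose one does. Name its targets so that the class $K$ of $x$ is no larger than the class of $y$. An edge with exactly one end in $K$ is a *boundary edge*. Boundary edges are uncoloured.

<u>Lemma 6</u>
Up to symmetry, $K$ is $\{000\}$, $\{000,001\}$, $\{000,100,010\}$, a square, or the path $\{100,000,001,011\}$. No pattern other than 6 occurs. If $|K|\ge3$, no pattern occurs at all.

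*Proof:* Every pattern except 6, together with the edges coloured by its words, joins all eight vertices. For pattern 1 use also the symmetry that flips the first two digits. Pattern 6 joins all vertices outside the coloured edge $0{*}1$, so if it occurs, $K$ is that edge.

If no pattern occurs, all classes are connected by coloured edges, and $|K|\le4$. The only connected shape not listed is a vertex with its three neighbours. Two of its three edges would share a colour, and (C2) would add a fifth vertex. □

The colouring, the conclusions of Lemma 4 on idle and pure variables, the semigraphoid rules and (R0) are invariant under duality. So we may choose a colour "by duality" up to the point where a pattern or one of (R1)–(R3) is needed. At those points both versions are treated. We also use the fact that $\langle x,Y|Z_0\rangle$ dominates the consequent whenever $Z_0\subset Z$ and $yZ\subset YZ_0$.

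<u>Lemma 7</u>
$|K|\ne1$.

*Proof:* Let $K=\{000\}$. Every variable except $x$ has a letter $1$, and there is no clash, since otherwise a boundary edge would be coloured. By Lemma 4b all pure variables are of one kind. By duality assume that there is no $\mathsf c$-variable.

Let $M$ be the set of mixed variables, and $M_t$ the set of those with the digit at position $t$. The possible mixed words form the two triples $\{1\mathsf{cm},\mathsf m1\mathsf c,\mathsf{cm}1\}$ and $\{1\mathsf{mc},\mathsf c1\mathsf m,\mathsf{mc}1\}$. Words from different triples clash unless their digits are at the same position. So either $M=M_t$ for some $t$, and then $u_t$ dominates $\langle x,M|\emptyset\rangle$, or all mixed words lie in one triple. For the first triple the antecedents dominate
$$\langle x,M_1|M_3\rangle,\quad\langle x,M_2|M_1\rangle,\quad\langle x,M_3|M_2\rangle,$$
and the second triple is symmetric. Two situations result.

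- (α) Some $M_t$ is empty. Then $\langle x,M|\emptyset\rangle$ is derivable.
- (β) No $M_t$ is empty. Then (R0) gives $\langle x,M_s|M_t\rangle$ for all $s\ne t$. By (C3), some $M_p$ contains no white variable, so $M_p\subset Z$. Likewise some $M_q$ contains no black variable, so $M_q\cap yZ=\emptyset$.

*Case 1: $y$ is not pure.* By Lemma 4, $N=xyM$. If $y$ is mixed, the consequent is dominated by $\langle x,M|\emptyset\rangle$ in (α), and by $\langle x,M_r|M_p\rangle$ in (β), where $r$ is the third index.

Otherwise the word of $y$ is a vertex. Then the triplets in (α) and (β) are also derivable with $y$ added to the condition, and some $u_t$ dominates $\langle x,y|C_t\rangle$. In (α) we obtain $\langle x,y|\emptyset\rangle$ and then $\langle x,yM|\emptyset\rangle$. In (β), $C_t$ is one of the sets $M_s$. If $s\ne p$, contraction with $\langle x,M_p|yM_s\rangle$ gives $\langle x,y|M_sM_p\rangle$, and contraction with $\langle x,M_s|M_p\rangle$ gives $\langle x,y|M_p\rangle$. So this last triplet is derivable in any case, and with $\langle x,M_r|yM_p\rangle$ it yields $\langle x,yM_r|M_p\rangle$. The consequent follows.

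*Case 2: $y$ is an $\mathsf m$-variable.* Now $yZ$ is the set of black variables. By (C3) we may assume that no edge of direction 1 is black. Name the sets of variables by their words:

| $V$ | $R$ | $G$ | $W$ | $S$ | $T$ | $D$ | $E$ | $H$ | $I$ | $J$ |
|---|---|---|---|---|---|---|---|---|---|---|
| 01m | 0m1 | 1m0 | 10m | 11m | 1m1, 1mm | cm1 | mc1 | m1c | 1cm | 1mc |

The first six sets contain all pure variables. After exchanging positions 2 and 3 if necessary, $M$ is one of $DHI$, $DE$, $IJ$. The sets $E,H$ contain only white variables. With $F=GWSTIJ$, the antecedents $u_1,u_2,u_3$ dominate respectively
$$\langle xVR,F|D\rangle,\qquad\langle xW,VSH|EI\rangle,\qquad\langle xG,RDE|HJ\rangle .$$

Put $Z_0=\emptyset$ in (α). In (β) put $Z_0=M_p$, which is $I$ or $D$. Then $\langle x,RD|Z_0\rangle$ is derivable:

- in (α), from $\langle x,HJ|\emptyset\rangle$ and $u_3$;
- for $Z_0=I$, by (R0) from $\langle x,I|RD\rangle$, $\langle x,RD|H\rangle$, $\langle x,H|I\rangle$;
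- for $Z_0=D$, from $\langle x,H|D\rangle$ and $\langle x,R|HD\rangle$.

Contraction with $u_1$ gives
$$\langle x,RDF|Z_0\rangle.\tag{1}$$
In (α), $u_2$ and $\langle x,EI|\emptyset\rangle$ also give
$$\langle x,VS|\emptyset\rangle.\tag{2}$$

If $V=\emptyset$, then (1) dominates the consequent. So $V\ne\emptyset$. By (C2) the edge $0{*}1$ is not black, whence $R=\emptyset$ and $D$ contains only white variables. If $D=\emptyset$, we are in (α), and (2) with $u_1$ gives $\langle x,VF|\emptyset\rangle$, which suffices. So $D\neq\emptyset$. By (C4) the edge $1{*}1$ is not black, whence $T=\emptyset$. Also $J=\emptyset$. Thus $yZ\subset VGWSI$, and $Z_0$ is $\emptyset$ or $I$.

Suppose $G\neq\emptyset$. By (C2) neither $10{*}$ nor $11{*}$ is black. Hence $W=S=\emptyset$, all mixed variables are white, $yZ=VG$, and we are in (α). If $H=\emptyset$, then $u_3$ gives $\langle G,D|\emptyset\rangle$. With $u_1$ this gives $\langle xV,G|\emptyset\rangle$, and with (2) we get $\langle x,VG|\emptyset\rangle$. If $H\ne\emptyset$, then $N=xVGDH$ and pattern 2 occurs, contrary to Lemma 6. In the dual version of this last situation the antecedents are
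$$\langle xV,G|H\rangle,\quad\langle x,VH|GD\rangle,\quad\langle xG,D|V\rangle,$$
and $Z=DH$. Rule (R2) gives $\langle x,VG|DH\rangle$.

Suppose $G=\emptyset$. If $E=\emptyset$, then (1) gives $\langle x,WI|Z_0\rangle$ and $u_2$ gives $\langle x,VS|WI\rangle$, so $\langle x,VWSI|Z_0\rangle$ is derivable. Let $E\ne\emptyset$, so that $M=DE$ and $N=xVWSDE$. If $W=\emptyset$, then (2) suffices. If $W\ne\emptyset$, pattern 1 occurs. In the dual version of this last situation, pattern 3 occurs unless $S=\emptyset$. For $S=\emptyset$ the antecedents of the dual version are
$$\langle xV,W|E\rangle,\quad\langle xW,V|D\rangle,\quad\langle x,DE|VW\rangle,$$
and $Z=DE$. Rule (R1) gives $\langle x,VW|DE\rangle$.

In every case we have contradicted Lemma 6 or derived the consequent. □

<u>Lemma 8</u>
$|K|\ne2$.

*Proof:* Let $K=\{000,001\}$. The word of $x$ begins with $00$, and $y$ has a $1$ among its first two letters. For $t=1,2$ let $P_t$ be the set of white variables with $\mathsf c$ at position $t$, and $Q_t$ the set of black variables with $\mathsf m$ at position $t$. As boundary edges are uncoloured, the variables of $P_1Q_1$ have second letter $1$, and those of $P_2Q_2$ have first letter $1$.

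*Case 1: one of $P_1,P_2$ is empty, and one of $Q_1,Q_2$ is empty.* Say $P_2=\emptyset$. Put $Z_0=Z\setminus Q_1Q_2$ and $Y=P_1Q_1Q_2$. Then $u_1$ dominates $\langle x,Q_2|P_1Z_0\rangle$ and $u_2$ dominates $\langle x,P_1Q_1|Z_0\rangle$. Whichever $Q_t$ is empty, we obtain $\langle x,Y|Z_0\rangle$. This suffices if $y\in Y$.

Otherwise the first two letters of $y$ are digits, and the same derivation gives $\langle x,Y|yZ_0\rangle$. For some $t\le 2$, $u_t$ dominates $\langle x,y|P_tZ_0\rangle$. With $\langle x,P_t|Z_0\rangle$ this gives $\langle x,y|Z_0\rangle$, and hence $\langle x,yY|Z_0\rangle$.

*Case 2: otherwise.* By duality let $Q_1,Q_2$ both be nonempty. By (C3) no edge of direction 3 is black. By (C2) black edges of directions 1 and 2 have different third digits. So we may assume that the black edges are exactly ${*}10$ and $1{*}1$. The black variables then form two nonempty sets $V,G$, with words $\mathsf m10$ and $1\mathsf m1$. By Lemma 4, $yZ=VG$, and every $\mathsf c$-variable has its face in $K$. Let $X$ consist of $x$ and the $\mathsf c$-variables.

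All mixed words of $\Sigma^+$ are white. Condition (C4) excludes $1\mathsf{mc}$, $\mathsf m1\mathsf c$ and $\mathsf{mmc}$. So the mixed variables form sets $D,D',H,H'$ with words $0\mathsf{mc}$, $\mathsf m0\mathsf c$, $\mathsf c1\mathsf m$, $1\mathsf{cm}$. One of $H,H'$ is empty by (C2). One of $D,D'$ is empty, since their clash would produce $\mathsf{mmc}$. By the symmetry that exchanges positions 1 and 2 and flips the third digit, assume $D'=\emptyset$. The antecedents dominate
$$\langle XD,GH'|H\rangle,\qquad\langle X,VH|H'\rangle,\qquad\langle V,G|XD\rangle .$$

Whichever of $H,H'$ is empty, the first two triplets give $\langle X,V|\emptyset\rangle$ and $\langle X,G|\emptyset\rangle$. If $H$ or $D$ is empty, we thus have $\langle XD,G|\emptyset\rangle$. The third triplet then gives $\langle XV,G|\emptyset\rangle$, and $\langle X,VG|\emptyset\rangle$ follows.

If $H$ and $D$ are nonempty, pattern 2 occurs: exchange positions 1 and 3, and then flip the third digit. In the dual version of this situation the antecedents dominate
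$$\langle XD,G|V\rangle,\quad\langle X,VH|GD\rangle,\quad\langle V,G|H\rangle,$$
and $Z=DH(X\setminus x)$. Rule (R3) gives $\langle X,VG|DH\rangle$, which dominates the consequent. □

<u>Lemma 9</u>
$|K|\notin\{3,4\}$.

*Proof:* By Lemma 6 no pattern occurs, so all classes are connected by coloured edges. Only patterns 4–8 will be used, and this set is closed under duality.

*The square.* Let $K=0{*}{*}$. No edge of direction 1 is coloured, so $C_1\subset Z\subset A_1B_1C_1$. Since $x\in A_1$ and $y\in B_1$, the consequent is dominated by $u_1$.

*The path.* The classes of $x$ and $y$ are the paths $100,000,001,011$ and $010,110,111,101$. No square lies in a class, so all colours come from (C1). By (C2) the colours alternate along each path. By duality let $00{*}$ be black, so that ${*}00$ and $0{*}1$ are white. By (C3), $11{*}$ is black too.

In any square through one of these two black edges, the opposite edge is a boundary edge. So both are faces of $\mathsf m$-variables. By Lemma 4b, $x$ and $y$ are $\mathsf m$-variables, and there is no $\mathsf c$-variable. The edges ${*}00$ and $0{*}1$ therefore get their colour from mixed words, which can only be $\mathsf{cm}0^\circ$ and $\mathsf{mc}1^\circ$. So pattern 7 occurs, a contradiction.

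*Three vertices.* Let $K=\{000,100,010\}$. The boundary edges are ${*}10$, $1{*}0$, $00{*}$, $10{*}$ and $01{*}$. They cover all directions, so $\Sigma^+$ has no word without digits and there is no clash. The only square that can have four coloured edges is ${*}{*}1$.

If $11{*}$ is uncoloured, the class of $y$ lies in ${*}{*}1$, and $u_3$ dominates the consequent as in the case of the square. So $11{*}$ is coloured, and it must be the face of a pure variable $s$. By duality let $s$ have the word $11\mathsf m$. By Lemma 4b every pure variable outside $K$ is an $\mathsf m$-variable. In particular, white does not occur in direction 3. By Lemmas 4b, 7 and 8, the class of $s$ has at least three vertices. Hence one of the edges ${*}11$, $1{*}1$ is coloured, and by (C2) it is white.

By (C2) the edges ${*}00$ and $0{*}0$ have no common colour. By symmetry let the first be white and the second black. Then $\Sigma$ contains $\mathsf c00^\circ$ or $\mathsf c0\mathsf m^\circ$, and it contains $0\mathsf m0^\bullet$ or $0\mathsf{mc}^\bullet$. By Lemma 4b the pure variables in $K$ are of one kind. Therefore
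$$\mathsf c0\mathsf m^\circ\in\Sigma\quad\text{or}\quad0\mathsf{mc}^\bullet\in\Sigma.\tag{3}$$

Suppose white occurs in direction 2. Then some white word of $\Sigma$ has $\mathsf c$ at position 2. Its third letter is $1$, because neither $0{*}0$ nor $1{*}0$ is white. Its face is thus outside $K$, so it is mixed and equals $\mathsf{mc}1^\circ$. By (3), pattern 4 or pattern 6 occurs.

So white occurs only in direction 1, and ${*}11$ is white by (C1) or (C4). In either case this edge lies in the face of a word of $\Sigma$ with $\mathsf c$ at position 1. The word is not pure. It is not $\mathsf c1\mathsf m$, which would colour a boundary edge whatever its mark. So it is $\mathsf{cm}1$. But this word clashes with both words in (3), a contradiction. □

**THEOREM 1**
For any triplets $u_1,u_2,u_3,u$ over $N$, we have $\{u_1,u_2,u_3\}\models u$ if and only if $u$ is derivable from $u_1,u_2,u_3$ by the semigraphoid rules and (R0)–(R3). For $u=\langle x,y|Z\rangle$ both conditions are equivalent to $x\not\sim y$. The closure of any three triplets under these rules is a stochastic CI-model.

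*Proof:* Let $u$ be elementary. If it is derivable, it is implied, by Lemma 2. If it is implied, the problem is separated, by Lemmas 5 and 3b. If the problem is separated, $u$ is derivable, since by Lemmas 6–9 no critical problem exists. Lemma 1b extends the first equivalence to all $u$. The closure is therefore the intersection of all stochastic CI-models containing $u_1,u_2,u_3$, and Lemma 1a applies. □

In particular, every sound inference rule with at most three antecedents is derivable from these rules. The list cannot be shortened.

<u>Corollary 1</u>
None of (R0)–(R3) is derivable from the semigraphoid rules and the other three.

*Proof:* Take the instance of (R$i$) with singletons and $F=\emptyset$. Let $\mathcal M_i$ be the semigraphoid closure of its antecedents. The model $\mathcal M_0$ contains no nontrivial triplets besides the antecedents and their symmetric images. It involves only four variables, so (R1)–(R3) do not apply to it.

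A symmetric set of elementary triplets is the elementary part of a semigraphoid if and only if it is closed under the equivalence displayed in the proof of Lemma 4b (Matúš 1992, Studený 2005). This criterion shows that the elementary triplets of $\mathcal M_1,\mathcal M_2,\mathcal M_3$ are those dominated by the antecedents or by the following triplets:

- for $\mathcal M_1$: $\langle A,CE|BD\rangle$ and $\langle A,BD|CE\rangle$;
- for $\mathcal M_2$: $\langle A,CE|BD\rangle$ and $\langle A,DE|BC\rangle$;
- for $\mathcal M_3$: $\langle A,CD|BE\rangle$.

So none of them contains $\langle A,BC|DE\rangle$. Up to symmetry, their elementary triplets with one conditioning variable are:

- in $\mathcal M_1$: $\langle B,C|D\rangle,\ \langle B,C|E\rangle,\ \langle A,C|D\rangle,\ \langle A,B|E\rangle$;
- in $\mathcal M_2$: $\langle B,C|D\rangle,\ \langle C,E|B\rangle,\ \langle A,C|D\rangle,\ \langle A,E|B\rangle$;
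- in $\mathcal M_3$: $\langle B,C|D\rangle,\ \langle C,E|B\rangle,\ \langle A,C|B\rangle$.

Consider an instance of (R1)–(R3) whose antecedents lie in one of these models. The variable $A$ must play its own role, since every saturated elementary triplet separates $A$ from another variable. The two listed triplets without $A$ then distinguish (R1) from (R2) and (R3), and in the latter rules they fix all roles. Finally, $\mathcal M_2$ lacks $\langle A,C|B\rangle$ and $\mathcal M_3$ lacks $\langle A,C|D\rangle$. So among (R1)–(R3) only (R$i$) applies to $\mathcal M_i$.

An instance of (R0) with $F=\emptyset$ needs triplets of the form $\langle a,b|d\rangle$ and $\langle a,e|b\rangle$. These are absent from $\mathcal M_1$. In $\mathcal M_2$ and $\mathcal M_3$ they force the third antecedent to separate $C$ from $D$, which no triplet does. An instance with $F\ne\emptyset$ needs three two-element conditions with a common variable. The only candidates are $AB,BC,BD$ in $\mathcal M_2$. They would need a triplet separating $D$ from $E$, and there is none. □

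A *polymatroid* is a monotone submodular set function $h$ with $h(\emptyset)=0$. It satisfies $\langle A,B|C\rangle$ if $h(AC)+h(BC)=h(ABC)+h(C)$. An implication is of *Shannon type* if it holds for all polymatroids. These are also the implications provable by structural imsets (Studený 2005).

<u>Corollary 2</u>
a) The rules (R1)–(R3) are not of Shannon type, and their duals are unsound.
b) An implication with at most three antecedents is of Shannon type if and only if it is derivable by the semigraphoid rules and (R0).

*Proof:* If $h$ is a polymatroid, so is $h^*(I)=h(N\setminus I)-h(N)+\sum_{i\in I}h(i)$, and $h^*$ satisfies exactly the duals of the triplets satisfied by $h$. Entropy functions are polymatroids. Hence an implication of Shannon type and its dual are both sound.

a) Put $(A,B,C,D,E)=(\xi,\eta,w,e,d)$. The density of pattern 1 violates the dual of (R1). The density of pattern 2 violates the duals of (R2) and (R3).

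b) The semigraphoid rules hold for polymatroids, and so does the proof of (R0). Conversely, consider a problem of Shannon type. It and its dual are separated, so the duals of patterns 1 and 2 do not occur in it. The stocks with this property form a family closed under subsets. Lemmas 7–9 invoke (R1)–(R3) only when one of those two dual patterns occurs. For this family they therefore exclude critical problems already for the semigraphoid rules with (R0). □

Rule (R1) does not even follow from any unconditional linear information inequality. The following example is in the style of Kaced and Romashchenko (2013). Let $(B,C,D,E)$ equal $0000$ and $1100$ with probability $\delta$ each, and $0101$ and $1010$ with probability $\frac12-\delta$ each. Let $A=\min(B,C)$. The conditional mutual informations of the three antecedents are $O(\delta^2)$, $O(\delta^2)$ and $0$, while that of the consequent is $2\delta\log2$. So the latter is not bounded by any fixed multiple of the sum of the former. The corresponding example of Kenig and Suciu (2022) has four antecedents.

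Finally we return to arbitrary $n$. For $n=2$, the hypothesis below is the condition under which Studený (1994) obtains his 19 potential dominant triplets. It also holds for every set of marginal statements and for every set of saturated statements.

**THEOREM 2**
Let $u_t=\langle A_t,B_t|C_t\rangle$, $t=1,\dots,n$, satisfy $C_s\subset A_tB_tC_t$ for all $s,t$. Then the semigraphoid closure of $\{u_1,\dots,u_n\}$ is a stochastic CI-model.

*Proof:* The hypothesis says that no variable is mixed. Apply Lemma 4 to the semigraphoid rules and the stocks without mixed words, with "linked" in the role of $\sim$. By Lemmas 1 and 3b it suffices to exclude a critical problem. In such a problem, by Lemma 3c, every distribution violating the consequent violates some antecedent.

Suppose there is no $\mathsf m$-variable, so that $Z=\emptyset$. Let all variables equal one random bit. A violated antecedent has the form $\langle A,B|\emptyset\rangle$ with $AB=N$ and $A,B\neq\emptyset$. Choose $k$ on the side opposite to $x$. Then $\langle x,k|\emptyset\rangle$ is derivable, so $k\ne y$. By Lemma 4a, $\langle x,y|k\rangle$ is derivable, and contraction yields the consequent.

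Suppose there is no $\mathsf c$-variable, so that $Z=N\setminus xy$. Take uniform bits subject to having an even sum. A violated antecedent has the same form as before. For $k$ opposite to $x$ we obtain $\langle x,k|N\setminus xk\rangle$, so $k\neq y$. By Lemma 4a, $\langle x,y|Z\setminus k\rangle$ is derivable, and the consequent follows again.

So the set $G$ of $\mathsf c$-variables and the set $L$ of $\mathsf m$-variables are both nonempty. By Lemma 4 we may assume that $x\in G$ and $y\in L$, with all of $G$ in the class of $x$ and all of $L$ in the class of $y$. Then $N=GL$ and $Z=L\setminus y$. Let $L$ consist of independent uniform bits, and let every variable of $G$ equal their parity. A violated antecedent is of one of three types.

- It is $\langle G,L|\emptyset\rangle$, up to symmetry. Then it dominates the consequent.
- It has an empty condition and separates $x$ from some $k\in G$. Then $\langle x,k|\emptyset\rangle$ is derivable. So is $\langle x,L|k\rangle$, by Lemmas 4a and 1b. Contraction gives $\langle x,L|\emptyset\rangle$.
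- It involves all variables and separates $y$ from some $l\in L$. Then $\langle l,y|N\setminus ly\rangle$ is derivable. So is $\langle G,y|L\setminus ly\rangle$, by Lemmas 4a and 1b. Contraction gives $\langle Gl,y|L\setminus ly\rangle$.

In each case the consequent is derivable, a contradiction. □

## 4 CONCLUSION

The three-antecedental approximation of stochastic CI-models is the class of semigraphoids closed under (R0)–(R3). The one rule known to Studený accounts for everything that the Shannon inequalities add at this level. The other three rest on the supports of the distributions, and they show that both the agreement with Shannon-type implication and the symmetry under duality end at two antecedents.

The proof also gives a practical test. To decide whether three statements imply $\langle x,y|Z\rangle$, one collects the stock in a single pass over the variables, colours twelve edges and looks for eight patterns. If the implication fails, Lemmas 3 and 5 construct a counterexample. Theorem 2 gives an easily checked condition under which the semigraphoid rules suffice however many statements are given. The case of four antecedents, and the analogous question for strictly positive distributions, are not addressed here.
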